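# The number of design sites needed for root-n inference in generalized regression driven by canonical second-order PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step methods estimate the parameter of a differential equation without using initial or boundary conditions. We ask at how many distinct sites the solution must then be observed. We consider $n$ exponential family responses whose natural parameter solves a canonical parabolic, elliptic or hyperbolic equation in two variables. The solution is otherwise unknown, except that it takes values in a compact interval, lies in a $C^m$-ball with $m\ge3$, and has second spatial derivative bounded away from zero at a given point. We show that uniform $\sqrt n$-consistency is possible if and only if the number of sites $M$ is at least of order $\log^2n$ in the parabolic case and $\log n$ in the elliptic case, whether the sites are fixed or chosen sequentially. In the parabolic case, the minimax risk is of exact order $n^{-1/2}\max(1,M^{-1}\log^2n)$ for $\log n\le M\le n$. In the hyperbolic case, the threshold is $n^{1/(2m)}$ for deterministic designs, while thirteen sequentially chosen sites suffice. We construct finite-difference two-step posteriors that satisfy a Bernstein–von Mises theorem at the two logarithmic thresholds and above the polynomial one. The parabolic lower bound rests on an analog of Cartan's lemma for sums of heat kernels.

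**Keywords:** Partial differential equation, Generalized regression, Two-step method, Minimax lower bound, Sequential design, Cartan's lemma, Bernstein–von Mises theorem.

## 1. Introduction

Let a response $Y$, observed at a site $z=(x,t)$ in the square $Q=[-1,1]^2$, have density $\exp\{yf(z)-\psi(f(z))\}$ with respect to a $\sigma$-finite measure $\nu$. The natural parameter ranges over an open interval $\Xi$ on which $\psi''>0$. The regression function satisfies

$$\mathcal Tf=\theta\,\partial_x^2f\quad\text{on }Q,\tag{1.1}$$

where $\mathcal T=\partial_t$ (parabolic case), $\mathcal T=-\partial_t^2$ (elliptic case) or $\mathcal T=\partial_t^2$ (hyperbolic case). The coefficient $\theta>0$ is the parameter of interest.

Two-step methods first estimate $f$ freely and then choose the value of $\theta$ for which the estimate best satisfies the equation. For ordinary differential equations they go back to Varah [20]. Their $\sqrt n$-consistency was proved by Brunel [6] and Gugushvili and Klaassen [10], and a Bayesian version was developed by Bhaumik and Ghosal [3]. For partial differential equations (PDEs), $\sqrt n$-consistent procedures were given by Xun et al. [21] and, using debiased neural networks under a random design, by Atchadé and Mukherjee [2].

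Our starting point is the Finite-Difference Two-Step Bayesian Method of Bhaumik, Shi and Ghosal [4], which was proposed for the three equations (1.1). Their Theorem 2.2 uses $n$ randomly located observations and a difference scheme of mesh $h\ll n^{-1/2}$, which has more than $n$ nodes. They note that deterministic designs can also be treated. Their conditions require a spline design matrix of full rank, so the number of distinct sites must still grow like a power of $n$. The three types of equation are handled in essentially the same way.

We determine how far the number of sites can be reduced by any method, when replication at a site is allowed. If the initial and boundary conditions are known, the model is parametric and one well-placed site can suffice. Sensor placement with a known forward map is studied by Uciński [19] and Neitzel et al. [15]. The finite-difference method does not use these conditions, so we regard them as unknown. Recovery of a solution from point values, for a known equation, is studied by DeVore and Zuazua [7], Aldroubi et al. [1] and Binev et al. [5]. Lower bounds for recovering a whole function do not give lower bounds for the single number $\theta$.

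Over the class of $C^m$ solutions defined in Section 2, the smallest order of the number of sites that permits uniform $\sqrt n$-consistency is as follows.

| Equation | Deterministic design | Sequential design |
|---|---|---|
| Elliptic | $\log n$ | $\log n$ |
| Parabolic | $\log^2n$ | $\log^2n$ |
| Hyperbolic | $n^{1/(2m)}$ | bounded |

To our knowledge these thresholds are new. The upper bounds for deterministic designs combine Gaussian quadrature with an integrated form of (1.1). Integrated forms are a familiar device in equation fitting; see Messenger and Bortz [14].

The main work lies in the parabolic lower bound. We must show that, at any $M$ sites, a change in $\theta$ can be imitated by a change in the boundary data. In the elliptic case this follows from Cartan's lemma on polynomials, but that argument uses products of holomorphic functions, which have no counterpart for the heat equation. We prove instead that a sum of $M$ heat kernels which is bounded, together with its spatial derivative, on the boundary of a rectangle can exceed $e^L$ inside only during a set of times of measure $O(M/L^2)$. The proof uses a Lyapunov functional of the kind constructed by Zelenyak [22] and Matano [13]. The closest results that we know for such sums bound their number of sign changes; see Kalai, Moitra and Valiant [11] and also [16].

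For sequential designs we use the integration by parts behind the van Trees inequality (Gill and Levit [9]), in a direction that depends on the realized design. This is related to the principle that adaptation does not help in linear Gaussian problems (Traub, Wasilkowski and Woźniakowski [17]).

Below, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $M$ or the design. We write $\lesssim$ for inequality up to such a constant and $\asymp$ when it holds in both directions. The norm $\|f\|_{C^m}$ is the largest supremum on $Q$ of a partial derivative of order at most $m$.

Section 2 describes the method and states the results. Section 3 proves them, using lemmas that are established in Section 4. Section 5 lists some remaining questions.

## 2. Method Descriptions and Main Results

Fix nondegenerate compact intervals $\Theta\subset(0,\infty)$ and $I\subset\Xi$, an integer $m\ge3$, and constants $B,b>0$. Let $\mathcal F$ be the set of pairs $(\theta,f)\in\Theta\times C^m(Q)$ that satisfy (1.1) and

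$$f(Q)\subset I,\qquad\|f\|_{C^m}\le B,\qquad|\partial_x^2f(0,0)|\ge b.\tag{2.1}$$

Some condition like the last is needed, since $\theta$ is not identified when $\partial_x^2f\equiv0$. For the lower bounds we assume that the constraints leave room for perturbations.

**(A1)** There are an interior point $\theta_0$ of $\Theta$ and a $C^\infty$ map $(\theta,z)\mapsto f_\theta(z)$ on $\Theta\times\mathbb R^2$ such that each $f_\theta$ solves (1.1) on $Q$, the set $f_{\theta_0}(Q)$ lies in the interior of $I$, and $f_{\theta_0}$ satisfies both inequalities in (2.1) strictly.

This holds when $B$ is large and $b$ is small. Indeed, one can add to an interior point of $I$ a small multiple of $x^2+2\theta t$, $x^2-\theta t^2$ or $x^2+\theta t^2$, respectively. We write $\dot f_\theta=\partial f_\theta/\partial\theta$.

In a *sequential design with $M$ sites*, the location of the $i$th observation is a measurable function of $Y_1,\dots,Y_{i-1}$ and an auxiliary random variable $\omega$. In every realization, at most $M$ of the $n$ locations are distinct. Given the past, $Y_i$ follows the exponential family at its location. In a *deterministic design* the locations are constants. Define

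$$R^{\rm seq}_{n,M}=\inf\ \sup_{(\theta,f)\in\mathcal F}\mathrm E_f|\hat\theta-\theta|,$$

where the infimum is over sequential designs with $M$ sites and all, possibly randomized, estimators. Define $R^{\rm det}_{n,M}$ in the same way with deterministic designs. Then $R^{\rm seq}_{n,M}\le R^{\rm det}_{n,M}$.

One difference scheme serves for all three equations. Let $0<d,\tau\le d_0$, where $d_0$ is a small constant fixed in (3.3). For a function $g$ of one variable, put

$$\delta_d^2g=\frac{g(d)-2g(0)+g(-d)}{d^2}=\int g''\,d\lambda_d,$$

where $\lambda_d$ has the triangular density $(d-|x|)_+/d^2$. In the parabolic case let $\mathcal T_\tau g=\{g(\tau)-g(-\tau)\}/(2\tau)$ and let $\mu_\tau$ be uniform on $[-\tau,\tau]$. In the elliptic and hyperbolic cases let $\mathcal T_\tau=-\delta^2_\tau$ and $\mathcal T_\tau=\delta_\tau^2$, respectively, and let $\mu_\tau=\lambda_\tau$. Integrating (1.1) against $\lambda_d\otimes\mu_\tau$ gives the exact identity

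$$\bar G(f)=\theta\bar H(f),\qquad\bar G(f)=\int\mathcal T_\tau f(x,\cdot)\,\lambda_d(dx),\quad\bar H(f)=\int\delta_d^2f(\cdot,t)\,\mu_\tau(dt).\tag{2.2}$$

It involves $f$ only on five line segments in the parabolic case, and on six otherwise.

Divide $[-d,d]$ into $J_x$ equal panels and $[-\tau,\tau]$ into $J_t$ equal panels. On each panel, replace the restriction of $\lambda_d$ or $\mu_\tau$ by its $K$-point Gaussian quadrature rule. This rule has positive weights and is exact for polynomials of degree less than $2K$. The two functionals become

$$G(f)=\sum_{a=1}^{M'}G_af(z_a),\qquad H(f)=\sum_{a=1}^{M'}H_af(z_a),$$

for distinct sites $z_1,\dots,z_{M'}$. We also apply $G$ and $H$ to vectors $\xi\in\mathbb R^{M'}$.

Let $j\in\{1,2\}$ be the order of $\mathcal T$, and put

$$S=4d^{-2}+4\tau^{-j},\qquad w_a=(|G_a|+|H_a|)/S,$$

so that $\sum_aw_a\le1$. Take $n_a$ observations at $z_a$, where

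$$\sum_an_a=n,\qquad n_a\ge\frac n4\Big(w_a+\frac1{M'}\Big).\tag{2.3}$$

This is possible whenever $M'\le n/2$.

Fix a compact interval $I'\subset\Xi$ containing $I$ in its interior. Let $\hat\xi_a$ be the maximum likelihood estimator of $f(z_a)$ over $I'$, based on the observations at $z_a$. Our estimator $\tilde\theta$ is a minimizer of $|G(\hat\xi)-\vartheta H(\hat\xi)|$ over $\vartheta\in\Theta$.

### 2.1. Parabolic Equation

For $M\ge\log n$ and large $n$, choose

$$K=\Big\lceil\frac{\log n}{10}\Big\rceil,\quad J_x=1,\quad J_t=\min\Big(K,\Big\lfloor\frac M{5K}\Big\rfloor\Big),\quad d=d_0,\quad\tau=\frac{d_0J_t}K.\tag{2.4}$$

**Theorem 2.1.** *Consider the parabolic equation and assume (A1). For all large $n$ and $\log n\le M\le n$,*

$$R^{\rm seq}_{n,M}\asymp R^{\rm det}_{n,M}\asymp\frac1{\sqrt n}\max\Big(1,\frac{\log^2n}M\Big).$$

*The lower bound also holds for $1\le M<\log n$. In particular, either risk is $O(n^{-1/2})$ if and only if $M\gtrsim\log^2n$.*

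### 2.2. Elliptic Equation

For $M\ge6$, choose

$$K=\min(\lfloor M/6\rfloor,\lceil\log n\rceil),\quad J_x=J_t=1,\quad d=\tau=d_0n^{-1/K}.\tag{2.5}$$

**Theorem 2.2.** *Consider the elliptic equation and assume (A1). For all large $n$ and $1\le M\le n$,*

$$n^{-1/2+1/(10M)}\lesssim R^{\rm seq}_{n,M}\le R^{\rm det}_{n,M}\lesssim n^{-1/2+24/M}.$$

*In particular, either risk is $O(n^{-1/2})$ if and only if $M\gtrsim\log n$.*

### 2.3. Hyperbolic Equation

For $M\ge6m$, choose

$$K=m,\quad J_x=J_t=\min(\lfloor M/(6m)\rfloor,\lceil n^{1/4}\rceil),\quad d=\tau=d_0.\tag{2.6}$$

**Theorem 2.3.** *Consider the hyperbolic equation and assume (A1). For all large $n$ and $1\le M\le n$,*

$$n^{-1/2}+(nM)^{-m/(2m+1)}\lesssim R^{\rm det}_{n,M}\lesssim n^{-1/2}+M^{-m}.$$

*In particular, $R^{\rm det}_{n,M}=O(n^{-1/2})$ if and only if $M\gtrsim n^{1/(2m)}$. In contrast, $R^{\rm seq}_{n,M}\asymp n^{-1/2}$ for $13\le M\le n$.*

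**Remark 2.1.** The proofs give the lower bounds in probability. For every design of the relevant kind and every randomized estimator, there is a member of $\mathcal F$ under which the error is at least a constant multiple of the bound with probability at least $1/4$. A draw from a posterior or a projection-posterior is a randomized estimator. Hence, below the thresholds, no prior and no projection map gives contraction at the rate $n^{-1/2}$ uniformly over $\mathcal F$.

### 2.4. Finite-Difference Two-Step Bayesian Method with Few Sites

In the first step we ignore the equation and put a prior directly on the values $\xi_a=f(z_a)$.

**(A2)** The $\xi_a$ are a priori independent, with a fixed density that is positive and Lipschitz on $I'$ and zero elsewhere.

In the second step we induce a posterior on the parameter through the map $\chi(\xi)=G(\xi)/H(\xi)$, defined arbitrarily where $H(\xi)=0$. Let $\mathbb D_n$ denote the data. For the true pair $(\theta,f)$, put

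$$\hat\theta_n=\chi(\hat\xi),\qquad\sigma_n^2=\frac1{H(f)^2}\sum_a\frac{(G_a-\theta H_a)^2}{n_a\psi''(f(z_a))}.$$

**Theorem 2.4.** *Assume (A2). Use (2.4) with $M\gtrsim\log^2n$ in the parabolic case, (2.5) with $M\gtrsim\log n$ in the elliptic case, and (2.6) with $Mn^{-1/(2m)}\to\infty$ in the hyperbolic case. Then, along any sequence of true pairs in $\mathcal F$, we have $\sigma_n\asymp n^{-1/2}$,*

$$\big\|\Pi(\chi(\xi)\in\cdot\mid\mathbb D_n)-N(\hat\theta_n,\sigma_n^2)\big\|_{\rm TV}\to0\quad\text{in probability},$$

*and $(\hat\theta_n-\theta)/\sigma_n\to N(0,1)$ in distribution. Consequently, equal-tailed credible intervals have asymptotically correct coverage, uniformly over $\mathcal F$.*

## 3. Proofs of the Main Results

We first record the quadrature bounds. Compare a function $g$ with its Taylor polynomial of degree $K-1$ on each panel. For panels of length $\Delta$, the composite rule then has error at most

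$$2\Delta^K\sup|g^{(K)}|/K!\le2(e\Delta/K)^K\sup|g^{(K)}|.\tag{3.1}$$

Let $\mathcal E$ be the supremum of the quadrature error over $\mathcal F$ and over the segments in (2.2).

The interior gradient estimate for the Laplace and heat equations bounds a spatial derivative by $Cr^{-1}$ times the supremum of the solution over a ball, respectively a parabolic cylinder, of radius $r$ (Evans [8, Sections 2.2.3 and 2.3.3]). Apply it $k$ times with $r=1/(4k)$, and use $\partial_t^kf=\theta^k\partial_x^{2k}f$ in the parabolic case. This gives a constant $C_0=C_0(\Theta)$ such that, on $[-1/2,1/2]^2$ and for all $k\ge1$,

$$|\partial_x^kf|\le B(C_0k)^k,\qquad|\partial_t^kf|\le\begin{cases}B(C_0k)^k&\text{(elliptic)},\\B(C_0k^2)^k&\text{(parabolic)},\end{cases}\tag{3.2}$$

where the first bound holds in both of these cases. We fix $d_0$ so that

$$d_0\le\min\{1/2,\ b/(4B)\},\qquad2eC_0d_0\le e^{-10}.\tag{3.3}$$

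**Proof of Theorem 2.1.** The scheme (2.4) has $M'\le K(2+3J_t)\le\min(M,5K^2)$ sites. Its panels have length $2d_0$ in space and $2d_0/K$ in time. By (3.1)–(3.3),

$$\mathcal E\le2B(2eC_0d_0)^K\le2B/n.$$

Also $S\lesssim K/J_t\lesssim\max(1,M^{-1}\log^2n)$. The upper bound follows from Lemma 4.1.

For the lower bound, let $M\le\log^2n$. Apply Lemma 4.4 with $L=(\log n)/10$. It shows that the hypothesis of Lemma 4.2 holds with $\eta=M/\log^2n$. Taking $r=c/(\eta\sqrt n)$ in that lemma, with $c$ small, gives a member of $\mathcal F$ under which $|\hat\theta-\theta|\ge r$ with probability at least $1/4$. For $M>\log^2n$, use the last assertion of Lemma 4.2 in the same way. ∎

**Proof of Theorem 2.2.** The upper bound is trivial for $M<6$, because $\Theta$ is bounded. Otherwise (2.5) has $M'\le6K\le M$ sites, and (3.1)–(3.3) give $\mathcal E\le2B/n$. Since $\lfloor M/6\rfloor\ge M/12$, we have $S\lesssim n^{2/K}\lesssim n^{24/M}$. Now apply Lemma 4.1.

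For $M\le\log n$, Lemma 4.5 verifies the hypothesis of Lemma 4.2 with $\eta=n^{-1/(10M)}$, and the lower bound follows as before. For $M>\log n$, the factor $n^{1/(10M)}$ is bounded and the last assertion of Lemma 4.2 applies. ∎

**Proof of Theorem 2.3.** The lower bounds of order $n^{-1/2}$ follow from Lemma 4.2. The upper bound for deterministic designs is trivial if $M<6m$. Otherwise (2.6) gives $M'\le M$, $M'\lesssim n^{1/4}$, $S\lesssim1$ and, by (3.1), $\mathcal E\lesssim M^{-m}+n^{-m/4}$. Lemma 4.1 then gives the upper bound.

*Lower bound for deterministic designs.* Consider any design with $n_a$ observations at each of at most $M$ distinct sites $z_a=(x_a,t_a)$, and put $\delta=(nM)^{-1/(2m+1)}$. By (A1), there is a fixed interval $\mathcal S$ around $\sqrt{\theta_0}$ such that, for $s\in\mathcal S$, the pair $(s^2,f_{s^2})$ satisfies the constraints defining $\mathcal F$ with a fixed margin. Let $y_a(s)=x_a-st_a$. For $a\ne a'$,

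$$\mathrm{Leb}\{s\in\mathcal S:|y_a(s)-y_{a'}(s)|\le2\delta\}\lesssim\delta/|z_a-z_{a'}|.$$

This is clear if $|t_a-t_{a'}|\ge c|z_a-z_{a'}|$. Otherwise, for $c$ small, $|y_a(s)-y_{a'}(s)|\ge|z_a-z_{a'}|/2$ on $\mathcal S$. The set is then empty unless $|z_a-z_{a'}|\le4\delta$, in which case the bound is trivial.

Define

$$r_a(s)=\max\{|z_a-z_{a'}|:\ |y_a(s)-y_{a'}(s)|\le2\delta\}.$$

Then $\int_{\mathcal S}r_a^2\,ds\lesssim\sum_{a'}\delta|z_a-z_{a'}|\lesssim M\delta$. Hence some $s\in\mathcal S$ satisfies $\sum_an_ar_a(s)^2\lesssim nM\delta$. Fix this $s$, and put $\theta_1=s^2$ and $v=\dot f_{\theta_1}$.

Take a smooth $\varphi\ge0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\varphi(\cdot-k)=1$. Let $v_k$ be the value of $v$ at some site with $|y_a(s)-k\delta|\le\delta$, or zero if there is no such site. The function

$$u(x,t)=\sum_kv_k\,\varphi\big((x-st)/\delta-k\big)$$

solves (1.1) with parameter $\theta_1$. It satisfies $\|u\|_{C^m}\lesssim\delta^{-m}$ and, since $v$ is Lipschitz, $|u(z_a)-v(z_a)|\lesssim r_a(s)$.

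Let $\epsilon=c_1\delta^m$ with $c_1$ small. Both $(\theta_1,f_{\theta_1}+\epsilon u)$ and $(\theta_1+\epsilon,f_{\theta_1+\epsilon})$ belong to $\mathcal F$. Since $\psi''$ is bounded on $I$, the Kullback–Leibler divergence between the two laws of the data is at most

$$C\sum_an_a\{\epsilon^2r_a(s)^2+\epsilon^4\}\le C(c_1^2nM\delta^{2m+1}+c_1^4n\delta^{4m})\le Cc_1^2.$$

For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. The two-point method (Tsybakov [18, Chapter 2]) then gives $|\hat\theta-\theta|\ge\epsilon/2$ with probability at least $1/4$ under one of the two pairs.

*Thirteen sequential sites.* Fix $\tau\le d_0$ such that $\mathcal Y=\{\tau\sqrt\vartheta:\vartheta\in\Theta\}\subset(0,d_0/2]$. Put

$$X(y)=f(y,0)+f(-y,0),\qquad T=f(0,\tau)+f(0,-\tau),\qquad y_*=\tau\sqrt\theta.$$

D'Alembert's formula gives $X(y_*)=T$. Moreover $X'(y)=\int_{-y}^y\partial_x^2f(x,0)\,dx$, so $|X'|\ge c_2$ on $\mathcal Y$, where $c_2=b\min\mathcal Y$.

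At each site below we take $\lfloor n/13\rfloor$ fresh observations and use the maximum likelihood estimator over $I'$. Any remaining observations are taken at an old site and ignored. Write $U=O_*(a_n)$ if $(\mathrm E|U|^p)^{1/p}\le C_pa_n$ for every finite $p\ge1$, uniformly over $\mathcal F$. Each site estimate is a Lipschitz function of a sample mean, so its error is $O_*(n^{-1/2})$, also conditionally on earlier stages. Let $h=n^{-1/6}$.

First observe at $(0,0)$, $(\pm h,0)$ and $(0,\pm h)$. Second differences estimate $\partial_x^2f(0,0)$ and $\partial_t^2f(0,0)$ with error $O_*(h+n^{-1/2}h^{-2})=O_*(h)$. The argument leading to (4.3) gives an estimator $\hat\theta_1\in\Theta$ with error $O_*(h)$. Put $y_1=\tau\hat\theta_1^{1/2}$.

Next observe at $(0,\pm\tau)$, $(\pm y_1,0)$ and $(\pm(y_1+h),0)$. Let $\hat s$ be a point of $\{|s|\ge c_2\}$ nearest to $\{\hat X(y_1+h)-\hat X(y_1)\}/h$. Taking a nearest point at most doubles the distance to $X'(y_*)$, so $\hat s-X'(y_*)=O_*(h)$.

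For $k=1,2$, let $y_{k+1}$ be the projection onto $\mathcal Y$ of $y_k-\{\hat X(y_k)-\hat T\}/\hat s$. The step $k=2$ uses the last two sites, $(\pm y_2,0)$. Taylor's theorem gives

$$|y_{k+1}-y_*|\lesssim|y_k-y_*|\{|\hat s-X'(y_*)|+|y_k-y_*|\}+|\hat X(y_k)-X(y_k)|+|\hat T-T|.$$

By Hölder's inequality, $y_2-y_*=O_*(h^2)$ and then $y_3-y_*=O_*(h^3)=O_*(n^{-1/2})$. The estimator $(y_3/\tau)^2$ has the required risk and uses at most $5+6+2=13$ sites. ∎

**Proof of Theorem 2.4.** The preceding proofs show that in all three cases

$$S\lesssim1,\qquad\mathcal E=o(n^{-1/2}),\qquad M'\lesssim n^{1/4},\qquad\min_an_a\gtrsim n^{3/4}.$$

By Lemma 4.1, $|H(f)|\asymp1$. Put $\gamma_a=G_a-\theta H_a$. Then $|\gamma_a|\lesssim w_a$, and (2.3) gives $\sigma_n^2\lesssim1/n$. For the function $x^2$ we have $G=0$ and $H=2$, so $\sum_a|\gamma_a|\ge2\theta$. The Cauchy–Schwarz inequality gives $\sum_a\gamma_a^2/n_a\ge4\theta^2/n$. Thus $\sigma_n\asymp n^{-1/2}$.

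By (2.2), (4.1) and (4.2), we have $H(\hat\xi)-H(f)\to0$ in probability and

$$G(\hat\xi)-\theta H(\hat\xi)=\sum_a\gamma_a\frac{\bar Y_a-\psi'(f(z_a))}{\psi''(f(z_a))}+o_P(n^{-1/2}),$$

where $\bar Y_a$ is the mean response at $z_a$. Each observation enters the sum with a coefficient of order $O(1/n)$ and has a bounded third absolute moment. Lyapunov's theorem gives $(\hat\theta_n-\theta)/\sigma_n\to N(0,1)$.

We turn to the posterior. By Chebyshev's inequality, the event $\max_a|\hat\xi_a-f(z_a)|\le n^{-1/8}$ fails with probability $O(n^{1/4}\sum_an_a^{-1})=O(n^{-1/4})$. On this event, for large $n$, each $\hat\xi_a$ solves the likelihood equation and stays a fixed distance from the endpoints of $I'$.

The $\xi_a$ are a posteriori independent. The density of $s=\{n_a\psi''(\hat\xi_a)\}^{1/2}(\xi_a-\hat\xi_a)$ is proportional to $e^{\ell_a(s)}$ on an interval containing $\{|s|\le c\sqrt{n_a}\}$, and vanishes elsewhere. On that interval,

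$$|\ell_a(s)+s^2/2|\le C(|s|+|s|^3)/\sqrt{n_a},\qquad\ell_a(s)\le C-cs^2.$$

These bounds follow from Taylor's theorem, (A2) and the positivity of $\psi''$ on $I'$. Using $|e^p-e^q|\le|p-q|e^{\max(p,q)}$, we see that this law is within $Cn_a^{-1/2}$ of $N(0,1)$ in total variation. Since $\sum_an_a^{-1/2}\lesssim n^{-1/8}$, we may replace the posterior of $\xi$ by $\bigotimes_aN(\hat\xi_a,\{n_a\psi''(\hat\xi_a)\}^{-1})$.

Under this law, $G(\xi)-\hat\theta_nH(\xi)$ and $H(\xi)-H(\hat\xi)$ are jointly normal and centered. The second has variance $O(1/n)$. The first has variance $H(\hat\xi)^2\hat\sigma_n^2$, where $\hat\sigma_n$ is $\sigma_n$ evaluated at $(\hat\theta_n,\hat\xi)$. Because $\sum_a(G_a^2+H_a^2)/n_a\lesssim1/n$, we have $\hat\sigma_n/\sigma_n\to1$ in probability. Hence

$$\frac{\chi(\xi)-\hat\theta_n}{\hat\sigma_n}=\frac{Z_1}{1+\epsilon_1Z_1+\epsilon_2Z_2}$$

in law, where $Z_1,Z_2$ are independent standard normal variables and the data-dependent numbers $\epsilon_1,\epsilon_2$ tend to zero in probability. Given $Z_2$, the right side is a fractional linear function of $Z_1$, and its density converges pointwise to the standard normal density as $\epsilon_1,\epsilon_2\to0$. Scheffé's lemma and integration over $Z_2$ give convergence in total variation. The coverage statement follows from the two normal approximations. ∎

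## 4. Auxiliary Lemmas

The first lemma bounds the risk of the difference scheme.

**Lemma 4.1.** *Let $M'\lesssim n^{1/4}$, and let $n$ be large. Uniformly over $\mathcal F$,*

$$b/2\le|\bar H(f)|\le B,\qquad|G(f)-\bar G(f)|+|H(f)-\bar H(f)|\le S\mathcal E,\tag{4.1}$$

$$\hat\xi_a-f(z_a)=\frac{\bar Y_a-\psi'(f(z_a))}{\psi''(f(z_a))}+r_a,\qquad\sum_aw_a\mathrm E|r_a|\lesssim\frac{M'}n,\tag{4.2}$$

*and $\mathrm E|\tilde\theta-\theta|\lesssim S(n^{-1/2}+\mathcal E)$.*

**Proof.** The quantity $\bar H(f)$ is an average of $\partial_x^2f$ over $[-d,d]\times[-\tau,\tau]$. On this rectangle $\partial_x^2f$ differs from its value at the origin by at most $2Bd_0\le b/2$. This gives the first part of (4.1). The second follows from the definitions of $S$ and $\mathcal E$.

The estimator $\hat\xi_a$ is obtained by projecting $\bar Y_a$ onto $\psi'(I')$ and applying $(\psi')^{-1}$. This map is globally Lipschitz and is smooth in a neighborhood of $\psi'(I)$. Hence $|r_a|\lesssim\{\bar Y_a-\psi'(f(z_a))\}^2$ and $\mathrm E|r_a|\lesssim1/n_a$. Now (4.2) follows from $w_a/n_a\le4/n$.

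Write $\hat G=G(\hat\xi)$ and $\hat H=H(\hat\xi)$. Since $\sum_aw_a^2/n_a\le4/n$, relations (4.1) and (4.2) give

$$\mathrm E|\hat G-\bar G(f)|+\mathrm E|\hat H-\bar H(f)|\lesssim S(n^{-1/2}+\mathcal E).$$

The definition of $\tilde\theta$ implies $|\tilde\theta-\theta||\hat H|\le2|\hat G-\theta\hat H|$. By (2.2), (4.1) and the boundedness of $\Theta$,

$$\tfrac b2|\tilde\theta-\theta|\le|\tilde\theta-\theta||\hat H-\bar H(f)|+2|\hat G-\theta\hat H|\lesssim|\hat G-\bar G(f)|+|\hat H-\bar H(f)|.\tag{4.3}$$

Taking expectations completes the proof. ∎

From now on assume (A1), and put $v=\dot f_{\theta_0}$. In the parabolic and elliptic cases, let $\mathcal U$ be the Hilbert space of real solutions of $\mathcal Tu=\theta_0\partial_x^2u$ in $L^2(\Omega)$, where $\Omega=(-2,2)^2$. By interior regularity its members are smooth, and each of their derivatives is bounded on $[-3/2,3/2]^2$ by a constant multiple of $\|u\|_{\mathcal U}$.

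The next lemma reduces the lower bounds to an approximation problem. Two hypotheses would not suffice here, because the approximating solution depends on the sites and the sites depend on the data.

**Lemma 4.2.** *Consider the parabolic or elliptic equation. Let $M\le n^{2/5}$ and $\eta\ge n^{-1/10}$. Suppose that for every set $Z\subset Q$ of at most $M$ points there is $u\in\mathcal U$ with*

$$\|u\|_{\mathcal U}\lesssim n^{1/10},\qquad\max_Z|u-v|\lesssim\eta.$$

*Then, for large $n$, every sequential design with $M$ sites, every randomized estimator and every $r>0$,*

$$\inf_{(\theta,f)\in\mathcal F}\mathrm P_f(|\hat\theta-\theta|<r)\le Cr\eta\sqrt n.$$

*With $\eta=1$, this conclusion holds for all three equations and all $M\le n$, without the approximation hypothesis.*

**Proof.** We first pass to a finite-dimensional space. Take a grid in $Q$ with mesh at most $n^{-1/20}$ and $O(n^{1/10})$ points. Let $\mathcal U_0$ be the closed subspace of $\mathcal U$ whose members vanish on the grid together with all derivatives of order at most three. By Taylor's theorem, $\sup_Q|u|\lesssim n^{-1/5}\|u\|_{\mathcal U}$ for $u\in\mathcal U_0$.

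The space $\mathcal U_0^\perp$ has dimension $N\lesssim n^{1/10}$. Let $u_\beta$ denote its element with coordinates $\beta\in\mathbb R^N$ in an orthonormal basis. Projecting the function in the hypothesis onto $\mathcal U_0^\perp$ changes it on $Q$ by $O(n^{-1/10})=O(\eta)$. So for each $Z$ there is $h=h(Z)\in\mathbb Q^N$ with

$$|h|\le Cn^{1/10},\qquad\max_Z|u_h-v|\le C\eta.\tag{4.4}$$

Taking the first such vector in a fixed enumeration makes $h$ a measurable function of the sites.

Next we choose a prior. Put $\epsilon=n^{-1/4}$. Let $\theta-\theta_0,\beta_1,\dots,\beta_N$ be independent with density proportional to $(1-s^2/\epsilon^2)_+^4$, and call their joint density $\pi$. For $u\in\mathcal U$, the function $u^\theta(x,t)=u(x\sqrt{\theta_0/\theta},t)$ solves (1.1) with parameter $\theta$. Define

$$g=g_{\theta,\beta}=f_\theta+u_\beta^\theta.$$

On the support of $\pi$ we have $|\beta|\le\epsilon\sqrt N\lesssim n^{-1/5}$. By (A1), $(\theta,g)\in\mathcal F$ for large $n$.

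Include any randomization of the estimator in $\omega$, and let $z^{(i)}$ be the location of the $i$th observation. With respect to the product of Lebesgue measure, the law of $\omega$ and $\nu^n$, the joint density of parameters and data is

$$p=\pi(\theta,\beta)\prod_{i=1}^n\exp\{Y_ig(z^{(i)})-\psi(g(z^{(i)}))\}.$$

For fixed $(\omega,Y_1,\dots,Y_n)$, the set $Z$ of sites is fixed. Thus

$$\partial=\partial_\theta-h(Z)\cdot\nabla_\beta$$

is differentiation in a constant direction of the parameter space. By (4.4), on $Z$ and on the support of $\pi$,

$$\partial g=\dot f_\theta+\partial_\theta u_\beta^\theta-u_h^\theta=v-u_h+O(\epsilon+|\beta|+\epsilon|h|)=O(\eta),$$

$$\partial^2g=\partial_\theta^2f_\theta+\partial_\theta^2u_\beta^\theta-2\partial_\theta u_h^\theta=O(n^{1/10}).$$

With $e_i=Y_i-\psi'(g(z^{(i)}))$, we have

$$-\partial^2\log p=-\partial^2\log\pi+\sum_i\psi''(g(z^{(i)}))\{\partial g(z^{(i)})\}^2-\sum_ie_i\,\partial^2g(z^{(i)}).\tag{4.5}$$

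We bound the expected absolute values of the three terms under $p$.

Each coordinate of the prior is log-concave and has Fisher information $O(\epsilon^{-2})$. Bounding every coordinate of $h$ by $Cn^{1/10}$, we find that the first term contributes $O(n^{1/5}(N+1)\epsilon^{-2})=O(n^{4/5})$. The second term is $O(n\eta^2)$.

For the third term, number the sites in the order of their first visit, and let $T_a$ be the sum of the $e_i$ observed at the $a$th site. Given the parameters, $T_a$ is a sum of martingale differences, so $\sum_a\mathrm ET_a^2\lesssim n$. The contribution is therefore at most

$$Cn^{1/10}\sum_a\mathrm E|T_a|\lesssim n^{1/10}\sqrt{Mn}\le n^{4/5}.$$

Since $n^{4/5}\le n\eta^2$, the total is $O(n\eta^2)$.

For fixed data, $p$ is a compactly supported $C^2$ function of $(\theta,\beta)$, so $\int\partial^2p\,d\theta\,d\beta=0$. It follows that

$$\mathrm E(\partial\log p)^2=-\mathrm E\,\partial^2\log p\lesssim n\eta^2.$$

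Let $w$ be the truncation of $\theta-\hat\theta$ to $[-r,r]$. Integrating by parts for fixed data gives

$$\mathrm P(|\hat\theta-\theta|<r)=\mathrm E\,\partial w=-\mathrm E(w\,\partial\log p)\le Cr\eta\sqrt n.$$

The infimum over $\mathcal F$ is at most this prior average.

For the last assertion take $N=0$ and $g=f_\theta$. Then $\partial g$ and $\partial^2g$ are bounded, and (4.5) has expectation $O(n)$. ∎

We now prove the analog of Cartan's lemma. Let $\Gamma(x,t)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$ for $t>0$, and $\Gamma(x,t)=0$ for $t\le0$. The lemma requires no separation of the poles and no bound on the coefficients.

**Lemma 4.3.** *Let $D=D_x\times D_t$ be an open rectangle whose sides have lengths $W$ and $T$, respectively. Let*

$$\phi(z)=\sum_{a=1}^M\gamma_a\Gamma(z-z_a),\qquad z_a\in D,\quad\gamma_a\in\mathbb R.$$

*If $\phi^2+\phi_x^2\le1$ on $\partial D$, then for every $L>0$,*

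$$\mathrm{Leb}\Big\{t\in D_t:\sup_{x\in D_x}|\phi(x,t)|>e^L\Big\}\le\frac{64W^2(T+17M)}{L^2}.$$

**Proof.** We may assume that the poles $z_a=(x_a,t_a)$ are distinct. Away from them, $\phi$ is smooth and $\phi_t=\phi_{xx}$.

*Step 1: an energy identity.* Let $\rho(y,p)=\varrho(y^2+p^2)$, where $\varrho\ge0$ is smooth with compact support in $(1,\infty)$. Define

$$\Phi(y,p)=\int_0^p\rho(y,s)\,ds,\qquad\mathcal L(y,p)=p\,\Phi(y,p)-\frac12\int_0^{y^2+p^2}\varrho(s)\,ds,$$

and put $F(t)=\int_{D_x}\mathcal L(\phi,\phi_x)\,dx$. We have $\mathcal L_p=\Phi$ and $\mathcal L_y=p\Phi_y-y\rho$. With these functions evaluated at $(\phi,\phi_x)$, it follows that away from the poles

$$\partial_t\mathcal L=(\phi_x\Phi_y-\phi\rho)\phi_t+\Phi\phi_{xt}=\partial_x(\Phi\phi_t)-\rho\,\phi_t(\phi_{xx}+\phi).$$

Both $\Phi$ and $\mathcal L$ vanish on the closed unit disc, and hence along $\partial D$. So $F$ vanishes at both ends of $D_t$. At times different from all $t_a$,

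$$F'(t)=-\int_{D_x}\rho\,\phi_{xx}(\phi_{xx}+\phi)\,dx\le-\frac12\int_{D_x}\rho\,(\phi_{xx}+\phi)^2dx+\frac12\int_{D_x}\rho\,\phi^2dx.\tag{4.6}$$

*Step 2: each pole adds a bounded amount of energy.* Suppose that exactly $k$ poles have time coordinate $t'$. Since $\Gamma$ vanishes for $t\le0$, the function $\phi$ is smooth up to time $t'$ from below, and $F$ is left-continuous there. We claim that

$$\limsup_{s\downarrow0}F(t'+s)\le F(t')+k\int_{\mathbb R^2}\rho.\tag{4.7}$$

Surround the spatial coordinates of these poles by disjoint intervals of radius $\delta$. Outside the intervals, $\phi(\cdot,t'+s)\to\phi(\cdot,t')$ in $C^1$. The intervals contribute $O(\delta)$ to $F(t')$. In this step, constants may depend on $\phi$ and $\rho$, but not on $\delta$ or $s$.

Put $q(y)=\int_0^\infty\rho(y,p)\,dp$. This function is continuous with compact support. It satisfies $\mathcal L(y,p)\le|p|q(y)$ and $2\int q=\int_{\mathbb R^2}\rho$.

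On the interval around $x_a$, write $\phi(\cdot,t'+s)=g+g_a$, where $g_a=\gamma_a\Gamma(\cdot-x_a,s)$. For small $s$, the derivative $g'$ is bounded and $|g-y_0|\le C\delta$, where $y_0=\phi(x_a,t')$. Let $q_\delta(y)=\sup\{q(y'):|y'-y|\le C\delta\}$. The contribution of this interval to $F(t'+s)$ is at most

$$C\delta+\int|g_a'|\,q_\delta(y_0+g_a)\,dx\le C\delta+2\int_{\mathbb R}q_\delta,$$

because $g_a$ is monotone on each side of $x_a$. Letting $s\downarrow0$ and then $\delta\downarrow0$ proves (4.7).

Integrate (4.6) between consecutive pole times and sum, using (4.7). We obtain

$$\iint_D\rho\,(\phi_{xx}+\phi)^2\le2M\int_{\mathbb R^2}\rho+\iint_D\rho\,\phi^2.\tag{4.8}$$

*Step 3: a bound for the logarithmic amplitude.* For $\kappa\ge1$, $\alpha\ge0$ and $\ell>0$, put

$$A_\kappa=(\phi^2+\kappa^{-2}\phi_x^2)^{1/2},\qquad\mathcal A=\{z\in D:\alpha<\log A_\kappa(z)<\alpha+\ell\}.$$

First let $\kappa=1$. By monotone convergence, (4.8) holds for the function $\rho$ that equals $(y^2+p^2)^{-1}$ on the open annulus with radii $e^\alpha$ and $e^{\alpha+\ell}$, and zero elsewhere. Its integral is $2\pi\ell$. Moreover,

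$$|\partial_x\log A_1|=|\phi_x(\phi+\phi_{xx})|/A_1^2\le|\phi+\phi_{xx}|/A_1,\qquad\phi^2\le A_1^2.$$

Hence $\iint_{\mathcal A}(\partial_x\log A_1)^2\le4\pi M\ell+\mathrm{Leb}(\mathcal A)$.

For general $\kappa\ge1$, apply this inequality to $\phi(x/\kappa,t/\kappa^2)$. That function is again a sum of $M$ heat kernels, and it satisfies the boundary hypothesis on the dilated rectangle. Changing variables back gives

$$\kappa\iint_{\mathcal A}(\partial_x\log A_\kappa)^2\le4\pi M\ell+\kappa^3\,\mathrm{Leb}(\mathcal A).\tag{4.9}$$

*Step 4: iteration over scales.* Let $\mu(\kappa,\alpha)$ be the measure of the set of $t\in D_t$ with $\sup_{x\in D_x}\log A_\kappa(x,t)>\alpha$. It is nonincreasing in both arguments, and $\mathrm{Leb}(\mathcal A)\le W\mu(\kappa,\alpha)$.

At a time counted by $\mu(\kappa,\alpha+\ell)$, the function $\log A_\kappa$ is nonpositive at the ends of $D_x$ and exceeds $\alpha+\ell$ inside. By the Cauchy–Schwarz inequality, the integral of $(\partial_x\log A_\kappa)^2$ over the corresponding section of $\mathcal A$ is at least $\ell^2/W$. Taking $\ell=4W\kappa$ in (4.9), we get

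$$\mu(\kappa,\alpha+4W\kappa)\le\frac{\pi M}{\kappa^2}+\frac1{16}\mu(\kappa,\alpha).$$

Set $\alpha_j=4W(2^j-1)$ and $m_j=4^j\mu(2^j,\alpha_j)$ for $j\ge0$. Then $m_0\le T$ and $m_{j+1}\le4\pi M+m_j/4$. By induction, $m_j\le T+17M$ for all $j$.

Choose the largest $j$ with $\alpha_j\le L$, so that $L<8W2^j$. Since $|\phi|\le A_\kappa$ for every $\kappa$, the measure in the statement is at most $4^{-j}m_j\le64W^2(T+17M)/L^2$. ∎

By duality, this gives the approximation needed for the parabolic equation.

**Lemma 4.4.** *In the parabolic case, for every set $Z\subset Q$ of at most $M$ points and every $L>0$, there is $u\in\mathcal U$ with*

$$\|u\|_{\mathcal U}\le Ce^L,\qquad\max_Z|u-v|\le CM/L^2,$$

*where $C$ does not depend on $Z$, $M$ or $L$.*

**Proof.** Rescale time so that $\theta_0=1$, and fix an open rectangle $D$ containing $\bar\Omega$. After multiplication by a cutoff equal to one on $Q$, we may suppose that $v\in C_c^\infty(D)$. Then

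$$v(z)=\int_D\Gamma(z-\zeta)(v_t-v_{xx})(\zeta)\,d\zeta.$$

Write $Z=\{z_a\}$. For a real vector $\gamma=(\gamma_a)$, define

$$\|\gamma\|_*=\sup_{\|u\|_{\mathcal U}\le1}\sum_a\gamma_au(z_a),\qquad\phi(\zeta)=\sum_a\gamma_a\Gamma(z_a-\zeta).$$

For $\zeta\in\partial D$, the functions $\Gamma(\cdot-\zeta)$ and $\Gamma_x(\cdot-\zeta)$ belong to $\mathcal U$ and have uniformly bounded norms. Hence $(\phi^2+\phi_x^2)^{1/2}\le C\|\gamma\|_*$ on $\partial D$.

Apply Lemma 4.3 to $\phi(-\zeta)/\lambda$ on $-D$, and let $\lambda\downarrow C\|\gamma\|_*$. This shows that $|\phi|\le Ce^L\|\gamma\|_*$ on $D$, except during a set of times of measure $O(M/L^2)$. At every time, $\int|\phi|\,dx\le\|\gamma\|_1$, because the heat kernel has mass at most one. Therefore

$$\sum_a\gamma_av(z_a)=\int_D\phi\,(v_t-v_{xx})\le Ce^L\|\gamma\|_*+\frac{CM}{L^2}\|\gamma\|_1.\tag{4.10}$$

The right side is the support function of the compact convex set

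$$\{u|_Z:\|u\|_{\mathcal U}\le Ce^L\}+[-CM/L^2,\,CM/L^2]^Z.$$

Since (4.10) holds for every $\gamma$, the vector $v|_Z$ belongs to this set. ∎

**Remark 4.1.** Inequality (4.10) also limits difference schemes in the absence of noise. Suppose that $\sum_a\gamma_av(z_a)=1$, that $\|\gamma\|_1$ is bounded, and that the scheme has error $\|\gamma\|_*\le\epsilon$ on solutions of unit norm. Taking $L=\frac12\log(1/\epsilon)$ shows that $M\gtrsim\log^2(1/\epsilon)$ for small $\epsilon$, wherever in $Q$ the nodes are placed.

For the elliptic equation we use the classical lemma of Cartan (Levin [12, Lecture 11]). It states that, for a monic polynomial $q$ of degree $M$ and $h>0$, the set $\{|q|\le h^M\}$ is covered by at most $M$ discs whose radii sum to at most $2eh$.

**Lemma 4.5.** *In the elliptic case, for every set $Z\subset Q$ of at most $M$ points and every $0<\eta\le1$, there is $u\in\mathcal U$ with*

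$$\|u\|_{\mathcal U}\le C\eta^{-M},\qquad\max_Z|u-v|\le C\eta,$$

*where $C$ does not depend on $Z$, $M$ or $\eta$.*

**Proof.** Identify $(x,t)$ with $x+i\sqrt{\theta_0}\,t$, so that real parts of polynomials belong to $\mathcal U$. Adding points if necessary, suppose that $Z$ has exactly $M$ elements. Let $q$ be the monic polynomial with these roots. Put $\Lambda=2+\operatorname{diam}\Omega$ and $h=2\Lambda\eta$. If $h>1/12$, then $\eta$ is bounded below and $u=0$ suffices. So let $h\le1/12$.

Enlarge Cartan's discs slightly to open discs in general position, with radii summing to at most $6h$. Let $U_1,U_2,\dots$ be the components of their union that meet $Z$. Each has diameter at most $12h\le1$. Their boundaries have total length at most $12\pi h$, and $|q|>h^M$ on these boundaries.

Let $v_k$ be the value of $v$ at a point of $Z\cap U_k$, and define the polynomial

$$P(w)=\sum_k\frac{v_k}{2\pi i}\oint_{\partial U_k}\frac{q(\zeta)-q(w)}{(\zeta-w)\,q(\zeta)}\,d\zeta.$$

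For $w\in Z\cap U_k$, Cauchy's formula gives $P(w)=v_k$. Since $v$ is Lipschitz, $|P(w)-v(w)|\lesssim h\lesssim\eta$.

For $w\in\Omega$ and $\zeta\in\partial U_k$, telescoping the product that defines $q$ gives

$$|q(\zeta)-q(w)|\le M\Lambda^{M-1}|\zeta-w|\le(2\Lambda)^M|\zeta-w|.$$

Thus $\sup_\Omega|P|\lesssim(2\Lambda/h)^M=\eta^{-M}$. Take $u=\operatorname{Re}P$. ∎

## 5. Discussion

The thresholds are determined up to constant factors. They concern the sites at which data are collected, and do not restrict a lattice used only to process a function already fitted to a richer design. The upper bounds use the pointwise condition in (2.1), whereas the limit in [4, Theorem 2.2] involves the integral of $(\partial_x^2f)^2$ over the domain. We make no claim that the variance in Theorem 2.4 is the smallest possible, or that thirteen is the smallest number of sequential sites.

Below the thresholds, we have found the exact order of the risk only for the parabolic equation with $M\ge\log n$. The bounds in Theorems 2.2 and 2.3 leave gaps in that region.

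The proof of Lemma 4.3 uses the phase plane $(\phi,\phi_x)$ of a single space variable, and that of Lemma 4.5 uses a complex variable. The number of sites needed in higher dimensions is not settled by these arguments.
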